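# Differential Privacy Against Timing Attacks on Data Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratliff and Vadhan proposed making a program's runtime differentially private instead of constant. We study how much this can save over the best possible constant-time program when an observer times each of $m$ operations on a data structure.

For union-find we determine the answer unconditionally. For $\delta$ in the usual range, the optimal amortized time of an $(\varepsilon,\delta)$-timing-private Word RAM program is
$$\Theta\Big(\alpha(m)+\frac{\log(1/\varepsilon)}{\log\log m}\Big),$$
where $\alpha$ is the inverse Ackermann function. Timing privacy is thus asymptotically free even at $\varepsilon=1/\mathrm{polylog}\,m$, whereas data-independent timing costs $\Theta(\log m/\log\log m)$.

Under the Online Matrix-Vector conjecture we find exponential gaps in both directions. A simple graph problem needs only polylogarithmic time with timing privacy, but about $\sqrt m$ time with data-independent timing. Incremental reachability takes constant amortized time without privacy, but at least about $\sqrt m$ time with it. Our upper bounds come from a general compiler based on a new notion of stability, which lets one individual change a few costs by arbitrary amounts.

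## 1 Introduction

Differential privacy (DP) bounds the effect that one individual has on what an observer sees.

**Definition 1** (Differential Privacy [DMNS06, DKMMN06]). A randomized function $M$ is *$(\varepsilon,\delta)$-differentially private* if, for all adjacent inputs $x,x'$ and all events $S$,
$$\Pr[M(x)\in S]\le e^{\varepsilon}\Pr[M(x')\in S]+\delta .$$

An observer of a real system also sees how long it runs, and this has been used to break implementations of DP [HPN11, JMRO22]. The traditional defense pads every execution to the same length [BV18]. Ben Dov, David, Naor, and Tzalik [BDNT23] and Ratliff and Vadhan [RV24] require only that the runtime be differentially private. Ratliff and Vadhan achieve this by adding a random delay to a *timing-stable* program, one whose runtime changes little between adjacent inputs. They later extended their results to superlinear programs on inputs of unknown length [RV25].

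The main argument for this relaxation is efficiency, and the savings in these works come from inputs that are shorter than the longest possible one. For a single computation on inputs of public length, little can be saved in the worst case. If output and runtime are jointly private and the expected runtime is at most $t$, then stopping at time $100t$ is post-processing. After padding, this gives a private constant-time program that fails with additional probability at most $1/100$.

Data structures are different, because their efficiency often rests on amortization. Most calls are quick, a few reorganize memory, and the positions of the slow calls depend on the data. This effect has been used to extract keys from database indexes [FSW07]. Padding every call hides it but gives up amortization. We therefore ask:

1. Can timing privacy keep the benefit of amortization where no constant-time program can?
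2. How does its cost depend on $\varepsilon$ and on the problem?

### 1.1 Our Results

A *stateful program* is called once for each entry of a stream $\sigma=(\sigma_1,\dots,\sigma_m)$ and keeps its memory between calls. The length $m$ is public. Each entry is an operation or the empty operation $\bot$. Two streams are *adjacent* if one arises from the other by replacing a single operation with $\bot$.

**Definition 2** (Timing Privacy for Stateful Programs). Let $T(\sigma)=(T_1,\dots,T_m)$ list the runtimes of the calls. The program is *$(\varepsilon,\delta)$-timing-private* if $\sigma\mapsto T(\sigma)$ is $(\varepsilon,\delta)$-differentially private. Its *cost* is $\max_\sigma \mathbb E[\sum_iT_i]/m$. It is *exact* if its answers are always correct.

The observer sees every runtime, while the answers go to authorized users. A program has *data-independent timing* if the distribution of $T(\sigma)$ does not depend on $\sigma$. This covers constant-time programs and programs that follow an uneven public schedule.

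Our main result concerns *union-find* on the elements $\{1,\dots,m\}$, which start as singletons. The operation $\mathtt{union}(a,b)$ merges the sets containing $a$ and $b$. The operation $\mathtt{find}(a)$ returns the least element of the set containing $a$.

**Theorem 3** (Union-Find). *Let $1/m\le\varepsilon\le1$ and $2^{-\mathrm{polylog}\,m}\le\delta\le\varepsilon/1000$. The least cost of an exact $(\varepsilon,\delta)$-timing-private program for union-find is*
$$\Theta\Big(\alpha(m)+\frac{\log(1/\varepsilon)}{\log\log m}\Big).$$
*With data-independent timing, the least cost is $\Theta(\log m/\log\log m)$.*

The privacy parameter thus interpolates between Tarjan's amortized bound [Tar75] and Blum's worst-case bound [Blu86]. The necessity of $\alpha(m)$ is due to Fredman and Saks [FS89]. We prove the upper bound and the necessity of the second term.

Larger gaps appear in graph problems. In *$r$-hop exposure*, the stream inserts directed edges on $\{1,\dots,m\}$, marks vertices, and asks whether a given vertex can be reached from a marked one along at most $r$ edges. The case $r=1$ models exposure notification, and $r=\infty$ is incremental reachability. Without privacy the cost is $O(1)$ for every fixed $r$ and for $r=\infty$, since propagating the marks scans each edge a bounded number of times.

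**Theorem 4** (Exposure).

1. *For $1/m\le\varepsilon\le1$ and $2^{-m}\le\delta\le1/2$, 1-hop exposure has an exact $(\varepsilon,\delta)$-timing-private program of cost $O(\min\{\varepsilon^{-1}\log^2m\,\log(m/\delta),\sqrt m\})$.*

*Assume the Online Matrix-Vector (OMv) conjecture, and fix constants $c>0$ and $0<a\le1/2$.*

2. *For $\varepsilon=m^{-a}$, no $(\varepsilon,\varepsilon/1000)$-timing-private program for 1-hop exposure has cost $O(m^{a-c})$. In particular, data-independent timing cannot achieve cost $O(m^{1/2-c})$.*
3. *For $2\le r\le\infty$, no $(1,1/1000)$-timing-private program for $r$-hop exposure has cost $O(m^{1/2-c})$.*

So at constant $\varepsilon$, timing privacy is exponentially cheaper than constant time for one hop. For two hops it is exponentially more expensive than having no protection.

Both upper bounds use one compiler (Theorem 9). Timing stability as defined in [RV24] is unsuitable here, because one operation can create $\Theta(m)$ work. We instead bound the *number* of operations whose cost one individual can change. The compiler postpones work and runs it in batches at privately chosen times. Applying it to union-find takes two further ideas: a structure whose costs are stable in this sense, and a way to answer quickly while some of its work remains undone.

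Several ingredients come from earlier work. Our adjacency relation is that of event-level privacy [DNPR10]. The rule that triggers a batch is the private partitioning method of Dwork, Naor, Reingold, and Rothblum [DNRR15], and DP-Sync [WBNM21] uses such a rule to hide when a database is updated. Partitioning ranks into Ackermann blocks is classical [Tar75]. Structures with worst-case finds and amortized unions appear in [LaP90, ABR99]. Our lower bounds combine group privacy with the chronogram method [FS89] and with rollback reductions [AV14, HKNS15, HLNV17].

The closest line of work is differential obliviousness [CCMS19], which protects the whole memory access pattern and also uses private counts to schedule work. That stronger requirement forces logarithmic overhead even for an array [PY19], although priority queues can do better [GHL26].

### 1.2 Future Work

Like [RV24], we count instructions, so our results do not cover cache effects on physical machines. Our compiler needs $\delta>0$, and we do not know the cost of exact union-find with pure timing privacy at constant $\varepsilon$. We also lack a general characterization of the problems for which timing privacy is cheap. Join queries over a growing database, which include the bounded-hop problems of Theorem 4, are a natural class to study next.

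## 2 Preliminaries

### 2.1 Model of Computation

We use the Word RAM with word size $\omega=\Theta(\log m)$ and a constant number of registers. As in [RV24], $\mathtt{RAND}(h)$ returns a uniform element of $\{0,\dots,h\}$, and runtime is the number of instructions executed. In the terms of that paper, the execution environment left by one call is the environment of the next.

Memory starts at zero, and initialization is charged to the first call. We freely use directly addressed tables in the $\mathrm{poly}(m)$ address space. A routine with a known time bound can be *padded* to a fixed runtime, at a constant-factor loss, by running it under a step counter. Logarithms are to base 2.

The answers of an exact program are determined by the stream, so conditioning on them does not change $T(\sigma)$. For exact programs, Definition 2 therefore implies the output-conditional timing privacy of [RV24] for the vector of runtimes.

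### 2.2 Known Bounds and the OMv Conjecture

Let $A_0(s)=s+1$ and $A_k(s)=A_{k-1}^{(s+1)}(s)$, where the superscript denotes iteration. Let $\alpha(m)=\min\{k:A_k(1)\ge m\}$. We use two published results.

- Union-find on $N$ elements can be done deterministically in $O(\log N/\log\log N)$ worst-case time per operation [Blu86].
- With $O(\log m)$-bit words, exact union-find requires $\Omega(m\,\alpha(m))$ expected memory accesses on some stream of $m$ operations [FS89].

**OMv Conjecture** [HKNS15]. For no constant $c>0$ is there an algorithm that does the following with error probability at most $1/3$. It preprocesses a Boolean $n\times n$ matrix $A$ in polynomial time. It then receives vectors $v_1,\dots,v_n$ and outputs each Boolean product $Av_k$ before seeing the next vector, in total time $O(n^{3-c})$.

This form, with polynomial preprocessing, is shown in [HKNS15] to be equivalent to the form without it.

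## 3 Hamming-Stable Programs

We first separate the work needed to answer a call from the work that can wait.

**Definition 5** (Deferrable Programs). A *deferrable program* is a deterministic stateful program with a parameter $Q\le m$. On call $i$ it runs a *foreground* routine. This routine returns the answer and may create one *job*, for which it announces an integer *weight* $w_i\ge1$. If there is no job, $w_i=0$.

A job is *pending* until it is run. Jobs may be run at the end of any call and in any order. Provided that there are never more than $Q$ pending jobs, we require the following.

1. Every answer is correct.
2. The weight $w_i$ depends only on $\sigma_1,\dots,\sigma_i$, its job takes $O(w_i)$ steps, and $\sum_iw_i\le W$ for a fixed bound $W\le\mathrm{poly}(m)$.
3. The foreground of call $i$ takes at most $f_i$ steps, where $f_i$ is independent of the stream and computable in $O(f_i)$ steps.

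**Definition 6** (Hamming Stability). A deferrable program is *$\Delta$-Hamming-stable* if the weight vectors of adjacent streams differ in at most $\Delta$ coordinates.

The differences in those coordinates may be arbitrarily large. The following example shows why this matters.

**Lemma 7.** *1-hop exposure has a 2-Hamming-stable deferrable program with $W=m$ and $f_i=O(Q)$.*

*Proof.* Keep an adjacency matrix, append-only lists of out-neighbors, and bits recording which vertices are marked and which are exposed.

- To insert $(u,v)$, update the matrix and append $v$ to the list of $u$, even if it is a duplicate. If $u$ is marked, set the exposed bit of $v$.
- The first time $u$ is marked, set both of its bits. If its list has length $d$, create a job of weight $d+1$ that sets the exposed bits of those $d$ entries. Ignore later marks of $u$.
- To query $v$, test its exposed bit. Also test for an edge $(u,v)$ for each $u$ whose job is pending.

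An edge from a marked vertex is handled in the foreground if it arrived after the mark. Otherwise it is handled by the job or by the test of pending vertices. So the answers are correct.

Each operation contributes at most 1 to the total weight. An extra edge changes at most one weight. An extra mark changes at most its own weight and that of the next mark of the same vertex. ∎

## 4 Timing-Private Schedulers

The scheduler groups jobs by weight. It runs a group when a noisy count says that the group is large enough to pay for a padded batch. Set
$$J=\lceil\log W\rceil+1,\qquad h=\lceil6\Delta/\varepsilon\rceil,\qquad K_0=h\lceil\log(8mJ/\delta)\rceil,$$
$$K=JK_0,\qquad Q=\min\{m,4JK\}.$$

Let $q=h/(h+1)$, and let $G$ be a geometric random variable with $\Pr[G\ge g]=q^g$. The routine $\mathtt{Noise}$ samples $\min\{G,K_0\}$ in a fixed number $O(K_0)$ of steps. It calls $\mathtt{RAND}(h)$ exactly $K_0$ times and counts the leading nonzero results.

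> **Program 1: Timing-Private Scheduler**
>
> **Input:** Operation $\sigma_i$ for a deferrable program with parameter $Q$. The scheduler keeps queues $0,\dots,J-1$.
>
> **Output:** The answer to $\sigma_i$.
>
> 1. Run the foreground. If it creates a job of weight $w$, put the job in queue $\lceil\log w\rceil$. Pad this step to a fixed time $\Theta(f_i)$.
> 2. If $K$ divides $i$, *check* each queue $j$ as follows.
>    - Draw $\nu$ and $\rho$ with $\mathtt{Noise}$. If this is the first check of the queue, or the previous check flushed it, set $\rho_j=\rho$.
>    - Let $c$ be the length of the queue, and test whether $c+\nu>2K+\rho_j$. Pad the check so far to a fixed time $\Theta(K_0)$.
>    - If the test succeeds, *flush* the queue by running all its jobs. Pad the flush to a fixed time $\Theta(K2^j)$.

The *arrival vector* of a queue is the vector in $\{0,1\}^m$ indicating which calls add a job to it. Its *flush pattern* is the set of calls at which it is flushed. The *ideal process* maps arrival vectors to flush patterns by the rule above, but uses the untruncated $G$ for all noise.

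**Lemma 8.** *In the ideal process, changing one coordinate of a queue's arrival vector changes the probability of each flush pattern by a factor of at most $e^{3/h}$.*

*Proof.* A flush pattern divides time into segments. Each segment ends with a flush, except possibly the last. Each starts with an empty queue and uses fresh noise, so the probability of the pattern is a product over segments. Only the factor for the segment containing the changed coordinate can differ. At every check in that segment, the two queue lengths differ by at most 1.

Take noise values that produce this segment under one arrival vector. Increase $\rho_j$ by 1. If the segment ends with a flush, also increase its last $\nu$ by 2. Under the other arrival vector, every test that failed still fails, and the final test, if it succeeded, still succeeds. This map is injective and multiplies probabilities by at least $q^3\ge e^{-3/h}$. The argument is symmetric in the two vectors. ∎

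**Theorem 9** (Compiler). *Let $1/m\le\varepsilon\le1$ and $2^{-m}\le\delta\le1/2$. Applied to a $\Delta$-Hamming-stable deferrable program, Program 1 is exact and $(\varepsilon,\delta)$-timing-private. It uses*
$$Q=O\big(\Delta\,\varepsilon^{-1}\log^2m\,\log(m/\delta)\big),$$
*and every execution takes $O(m+W+\sum_if_i)$ steps.*

*Proof.* All noise values lie in $[0,K]$. A queue is therefore flushed only if $c>K$, and it is always flushed if $c>3K$. At most $K$ jobs arrive between checks, so no queue exceeds length $4K$. Hence there are never more than $Q$ pending jobs, the guarantees of Definition 5 apply, and every flush fits in its allotted time.

A flush of queue $j$ runs more than $K$ jobs, each of weight more than $2^{j-1}$. All flushes together thus take $O(W)$ steps. The checks take $O(JK_0)=O(K)$ steps once every $K$ calls. This proves the time bound.

The vector $T(\sigma)$ is a fixed function of the flush patterns, so it suffices to show that these are private. On adjacent streams, the arrival vectors of all queues differ in at most $2\Delta$ coordinates in total. The queues use independent noise. By Lemma 8, the ideal probability of any tuple of flush patterns changes by a factor of at most $e^{6\Delta/h}\le e^\varepsilon$.

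There are at most $2mJ$ noise draws. Since $q^h\le1/2$, truncation affects each draw with probability at most $q^{K_0}\le\delta/(8mJ)$. The real and ideal processes are therefore within total variation distance $\delta/4$. The real process is thus private with additive term $(1+e^\varepsilon)\delta/4\le\delta$. ∎

**Remark.** The guarantee also holds against an observer who chooses operations after seeing earlier runtimes and selects one of them to be either executed or replaced by $\bot$. Fix the observer's coins. A tuple of flush patterns then determines two adjacent streams, and its probability in each interaction equals its probability on the corresponding fixed stream. The pointwise bound for the ideal process and the truncation bound apply unchanged.

*Proof of Theorem 4(1).* Lemma 7 and Theorem 9 give the first bound. For the second, run each job of weight at most $\sqrt m$ immediately and never run the others. Since $W=m$, at most $\sqrt m$ jobs stay pending. Pad every call to $\Theta(\sqrt m)$ steps. ∎

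## 5 A Timing-Private Union-Find

### 5.1 A Deferrable Forest

The *rank* of a set $X$ is $\lfloor\log|X|\rfloor$, which is at most $R=\lfloor\log m\rfloor$. We store each set as a tree whose leaves are its elements. Every node has a fixed rank. Leaves have rank 0, and a root has the rank of its set. The root also stores the size and least element of the set.

Suppose two different sets merge into a set of rank $r$. At most one of them already has rank $r$. If one does, its root becomes the parent of the other root. Otherwise a new node of rank $r$ becomes the parent of both roots. A root that receives a parent is *retired*, and its subtree never changes again.

Ranks strictly increase toward the root. A node of rank $a$ has at least $2^a$ and fewer than $2^{a+1}$ leaves in its subtree. That subtree therefore contains at most $2^{a+1-b}$ nodes of rank $b$.

To climb quickly, we group the ranks into blocks. Let $\mathcal B_0$ be the partition of $\{0,1,2,\dots\}$ into singletons. Form $\mathcal B_k$ from left to right, letting the block that starts at $s$ consist of $s+2$ consecutive blocks of $\mathcal B_{k-1}$.

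The next block of $\mathcal B_k$ then starts at $F_k(s)$, where $F_0(s)=s+1$ and $F_k(s)=F_{k-1}^{(s+2)}(s)$. By induction $F_k\ge A_k$, and so $F_{k+1}(0)\ge F_k(1)\ge A_k(1)$. For $L=\alpha(m)+1$, the first block of $\mathcal B_L$ thus contains every rank up to $R$.

Let $c$ be a node with parent $u$. Define $k(c)\in\{1,\dots,L\}$ as the least $k$ for which the ranks of $c$ and $u$ lie in one block of $\mathcal B_k$. Let $s(c)$ be the start of that block. Both values can be read from a small precomputed table. Each node $v$ has shortcut pointers $p_1(v),\dots,p_L(v)$, initially equal to $v$.

> **Program 2: Shortcut Routines**
>
> **Install**$(u)$, for a retired node $u$. For each child $c$ of $u$, visit every node $v$ of rank at least $s(c)$ in the subtree of $c$. Set $p_{k(c)}(v)=u$, unless this pointer already leads to a node of higher rank.
>
> **Climb**$(v)$. Set $z_L=v$. For $k=L,\dots,1$, set $z_{k-1}=p_k(z_k)$. Return $z_0$.

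A union locates the two roots, as described in Section 5.2. If they differ, it links them and creates a job that runs Install on the one or two nodes just retired. These nodes are *pending* until the job runs. The weight of the job is the sum, over these nodes $u$, of
$$w(u)=1+\sum_{c\text{ child of }u}2^{\operatorname{rank}(c)-s(c)} .$$
We maintain $w(u)$ in constant time whenever $u$ gains a child. The forest and the weights do not depend on when jobs run.

The shortcuts across an edge $(c,u)$ are paid for when $u$ retires, which is later than the creation of the edge. This delay is what gives stability. Paying at creation would make the weight depend on the rank of the absorbing set, and one extra union can change that rank for many later calls.

**Lemma 10.** *Install$(u)$ takes $O(w(u))$ steps, and the total weight is at most $2m+4Lm$.*

*Proof.* Each node keeps a list of all its children and a separate list for each child rank. Consider a child $c$ of $u$, with rank $a$ and $s=s(c)$. At a visited node of rank $b$, we scan only the lists for ranks $s,\dots,b-1$. The traversal takes
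$$O\Big(\sum_{b=s}^a2^{a+1-b}(b-s+1)\Big)=O(2^{a-s})$$
steps. This proves the first claim.

There are fewer than $2m$ nodes, which accounts for the terms equal to 1. Pay for the term $2^{\operatorname{rank}(c)-s(c)}$ by charging $2^{-s(c)}$ to each leaf in the subtree of $c$.

Fix a leaf and a block of $\mathcal B_k$ that starts at $s$. Each edge on the leaf's root path with $k(c)=k$ and $s(c)=s$ moves to a later one of the block's $s+2$ sub-blocks. There are thus at most $s+1$ such edges. The total charge to the leaf is at most $L\sum_{s\ge0}(s+1)2^{-s}=4L$. ∎

**Lemma 11.** *The weight vectors of adjacent streams differ in at most $3R+2$ coordinates.*

*Proof.* Finds do not affect weights. So suppose that $\sigma'$ has $\mathtt{union}(a,b)$ at position $i$, where $\sigma$ has $\bot$. Call a set *special* if it contains $a$ or $b$. By induction over the calls, the non-special sets are the same in both executions and have isomorphic ranked trees.

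Consider a union after position $i$.

- If neither argument lies in a special set, the two weights agree.
- If both do, the call merges nothing under $\sigma'$. Under $\sigma$, at most one such call merges anything.
- Otherwise, both executions merge the same non-special set $X$ with a special set. Suppose the special root is retired in neither execution. Then both retire only the root of $X$, whose weight is determined by the tree of $X$. So the weights agree.

Whenever a special root is retired, the rank of the set containing $a$ or $b$ increases. This happens at most $2R$ times under $\sigma$, and at most $R$ times after position $i$ under $\sigma'$. Counting position $i$ itself gives $3R+2$. ∎

### 5.2 Answering with Pending Jobs

Jobs run out of order, so pending and completed nodes may alternate along a path. The next lemma holds regardless of that order.

**Lemma 12.** *Climb$(v)$ returns a node $z_0$ on the root path of $v$. Either $z_0$ is the root, or its parent is the root or is pending.*

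*Proof.* Each pointer $p_k(z)$ leads to a node on the root path of $z$ whose rank lies in the same block of $\mathcal B_k$ as the rank of $z$. This gives the first claim.

Suppose that $z_0$ has a parent $u$ for which Install has already run, and let $k=k(z_0)$. The partitions are nested, so the ranks of $z_k,z_{k-1},\dots,z_0$ lie in one block of $\mathcal B_k$. That block starts at $s(z_0)$. Hence Install$(u)$ visited $z_k$, and $p_k(z_k)$ has rank at least that of $u$. But $p_k(z_k)=z_{k-1}$ has rank at most that of $z_0$, a contradiction. ∎

It remains to get from a pending node to its root. Repeating Climb would be too slow, because a path can contain $\Theta(\log m)$ pending nodes. We use a second, much smaller structure, whose construction is in Appendix A.

**Lemma 13** (Short Streams). *Let $N\le2m$ and $\tau=1+\log N/\log\log m$. After a one-time, data-independent precomputation of $O(m)$ steps, the following structure is available. It supports $N$ unions on names from a universe of size $O(m)$. The $i$th union takes at most $g_i$ steps, for explicit data-independent bounds with $\sum_ig_i=O(N\tau)$. A find takes $O(\tau)$ steps and returns a representative, which changes only when its class is merged.*

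**Lemma 14.** *The foreground can be implemented with $\sum_if_i=O\big(m(\alpha(m)+\log Q/\log\log m)\big)$.*

*Proof.* Divide the stream into phases of $Q$ calls. Each phase uses a fresh structure $U$ from Lemma 13 with $N=2Q$. Every parent link made during the phase is passed to $U$ as a union. Dummy unions bring the number to exactly two per call. With the representative of each class we store the highest node of that class.

Each pending node keeps an *anchor*, a node on its root path that has been a root at some moment of the current phase. A newly retired node is its own anchor. All links above an anchor were made in the current phase, so one find in $U$ leads from the anchor to the current root.

At the end of a phase, replace the anchor of each of the $O(Q)$ pending nodes by its current root, and discard $U$. We keep the pending nodes in a linked list, so this takes $O(Q\tau)$ steps at a public time.

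By Lemma 12, locating the root of any element takes $O(L+\tau)$ steps. A call locates at most two roots, makes two unions in $U$, and does $O(\tau)$ other work. Summing over the at most $2m/Q$ phases gives the bound. ∎

*Proof of the upper bounds in Theorem 3.* Lemmas 10, 11 and 14 give a deferrable program with $W=O(m\,\alpha(m))$ and $\Delta=O(\log m)$. Theorem 9 then gives cost
$$O\Big(\alpha(m)+\frac{\log(1/\varepsilon)+\log\log(1/\delta)}{\log\log m}\Big).$$
In the stated range, $\log\log(1/\delta)=O(\log\log m)$. For data-independent timing, pad every call of Blum's structure. ∎

## 6 Lower Bounds

The bounds proved in this section hold even if each answer is correct only with probability $0.9$. They all use the fact that about $1/\varepsilon$ operations cannot obtain much more time than the program would have spent in their absence.

**Lemma 15.** *Let a program be $(\varepsilon,\delta)$-timing-private with $\delta\le\varepsilon/1000$. Let $\sigma'$ arise from $\sigma$ by filling at most $2/\varepsilon$ empty positions. For every nonnegative function $Z$ of the runtimes and every $z>0$,*
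$$\Pr_{\sigma'}[Z>z]\le\frac{8\,\mathbb E_\sigma[Z]}{z}+\frac1{60}.$$
*In particular, this is at most $1/20$ when $z\ge250\,\mathbb E_\sigma[Z]$.*

*Proof.* Applying Definition 1 along $k\le2/\varepsilon$ adjacent pairs gives $\Pr_{\sigma'}[Z>z]\le e^{k\varepsilon}(\Pr_\sigma[Z>z]+k\delta)$. Now use Markov's inequality, $e^2<8$, and $e^2/500<1/60$. ∎

### 6.1 Union-Find

**Theorem 16.** *For $1/m\le\varepsilon\le1$ and $\delta\le\varepsilon/1000$, every $(\varepsilon,\delta)$-timing-private program for union-find has cost $t=\Omega(\log(1/\varepsilon)/\log\log m)$.*

*Proof.* We may assume that $m$ is large and $1\le t\le\log m$. Let $\gamma=\lceil\log^4m\rceil$, and let $\ell$ be the largest integer with $\gamma^\ell\le1/(10\varepsilon)$. If $\ell<1$ the claim is trivial. Otherwise it suffices to show $t=\Omega(\ell)$.

*The hard streams.* We use a parity construction in the style of [HF98]. Take a complete $\gamma$-ary tree of depth $\ell$. Give each tree node $v$ two elements $v^0$ and $v^1$, with the root receiving the elements 1 and 2. Give each non-root node an independent uniform bit $b_v$.

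*Epoch $j$* performs, for every node $v$ of depth $j$ with parent $u$, the operations $\mathtt{union}(v^0,u^{b_v})$ and $\mathtt{union}(v^1,u^{1-b_v})$. Run the epochs in the order $\ell,\dots,1$. Then call $\mathtt{find}(x^0)$ for a uniform leaf $x$. The answer reveals the parity of the bits on the root path of $x$.

This uses at most $4\gamma^\ell\le0.4/\varepsilon\le0.4m$ elements, and at most that many operations. Place the operations consecutively so that the find is at a position $i^*>m/2$, and leave all other positions empty.

*Choosing $i^*$.* Let $S_j$ be the total runtime at the positions strictly between epoch $j$ and the find. There are at most $4\gamma^{j-1}$ such positions. Put
$$Z=T_{i^*}+\frac1\ell\sum_{j=1}^{\ell}\frac{S_j}{\gamma^{j-1}} .$$

Consider the all-empty stream, with $i^*$ uniform in $(m/2,m]$. Each position at a fixed offset from $i^*$ has expected runtime at most $2t$, so $\mathbb E[Z]\le10t$. Fix an $i^*$ for which this bound holds.

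Call an execution *fast* if $Z\le2500t$. By Lemma 15, on every hard stream the execution is fast and the find is correct with probability at least $0.85$.

*The find must read from many epochs.* Assign each memory cell to the epoch, if any, in which it was last written before the find. Fix $j$. We show that, with probability at least $1/4$, the execution is fast and the find reads a cell assigned to epoch $j$.

Let $v$ be the depth-$j$ node on the root path of $x$. Let $Y$ consist of the bits outside epoch $j$, the position of $x$ within the subtree of $v$, and the program's randomness, with a separate tape for each call. The $\gamma^j$ bits of epoch $j$, the node $v$, and $Y$ are mutually independent.

Define a message $M$ as follows. If $S_j\le2500t\ell\gamma^{j-1}$, then $M$ lists the registers and the addresses and contents of all cells written after epoch $j$, as they stand just before the find. Otherwise $M$ is empty. The message does not depend on $v$, and its entropy satisfies
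$$H(M)=O(\omega t\ell\gamma^{j-1})\le\gamma^j/100.$$

Given $(M,Y,v)$, a decoder guesses $b_v$. It reconstructs the memory from before epoch $j$, overwrites it according to $M$, and simulates the find for at most $2500t$ steps. It then cancels the known bits from the resulting parity. The guess is right whenever the real execution is fast and its find is correct and reads no cell assigned to epoch $j$.

On the other hand, the bits of epoch $j$ have entropy at least $0.99\gamma^j$ given $(M,Y)$. By subadditivity, $H(b_v\mid M,Y,v)\ge0.99$. By Fano's inequality, the guess is right with probability at most $0.6$. The probability in question is therefore at least $0.85-0.6=1/4$.

Different epochs own disjoint sets of cells, and the find in a fast execution reads $O(t)$ cells. Summing over $j$ gives $\ell/4=O(t)$. ∎

Theorem 16 and the bound of [FS89] give the lower bound in Theorem 3. A program with data-independent timing is $(1/m,0)$-timing-private, which gives the last sentence of that theorem.

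### 6.2 Exposure and Reachability

In a *trial*, we run some operations with fresh randomness, record their answers, and restore the earlier state from a log of the writes. The trial is distributed exactly as those calls would be on the stream that contains them.

Both reductions represent a matrix $A$ by edges from column vertices $c_j$ to row vertices $r_i$, one edge for each entry $A_{ij}=1$. These insertions occupy the first $n^2$ positions, with $\bot$ for the zero entries. We write $t$ for the cost of the program. Expected time bounds for the reductions become worst-case bounds by aborting at a large constant multiple of the expectation.

*Proof of Theorem 4(2).* Given an OMv instance of dimension $n\ge2$, let $m=\lceil(2n)^{1/a}\rceil$. Then $2n\le1/\varepsilon$ and $m\ge4n^2$. Let $\sigma$ insert the matrix and be empty afterward. Its empty part contains at least $m/(4n)$ disjoint windows of length $2n$. A uniformly chosen window has expected total runtime at most $4nt$.

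To preprocess, run $\Theta(\log n)$ independent copies of the program on $\sigma$, each up to the start of its own random window. This takes expected polynomial time.

For a vector $v$, run one trial in each copy. The trial fills the window with marks of the columns in the support of $v$, followed by queries to all $n$ rows. The correct answers form $Av$. Abort the trial after $1000nt$ steps.

By Lemma 15, averaged over the window, a trial aborts with probability at most $1/20$. For each vector and row, each copy thus gives the correct answer independently with probability at least $0.85$. With high probability, majority votes give all $n^2$ answers correctly.

The online time is $O(n^2t\log n)$. If $t=O(m^{a-c})$, this is $O(n^{3-c/a}\log n)$, contradicting the conjecture. Taking $a=1/2$ gives the statement about data-independent timing. ∎

With two hops, a whole vector can be prepared in advance and then activated by a single operation. This is why the next bound holds at constant $\varepsilon$.

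*Proof of Theorem 4(3).* Let $m=4n^2$. After the matrix, the stream $\sigma$ has one block for each vector $v_k$. The block uses $n$ positions to insert edges from a new vertex $s_k$ to the columns in the support of $v_k$. It then has two empty positions for each row $i$. The stream contains no marks, and it can be generated online.

Let $t_{k,i}$ be the expected total runtime on $\sigma$ of the two positions for $(k,i)$. Then $\sum_{k,i}t_{k,i}\le mt$.

Run $\Theta(\log n)$ independent copies on $\sigma$. On reaching the positions for $(k,i)$, start in each copy a trial that marks $s_k$ and queries $r_i$. For every $r\ge2$, the correct answer is $(Av_k)_i$. Advance the trials in lockstep until three quarters of them have finished, and output the majority of their answers. Then restore all copies and continue with $\sigma$.

Each trial fills two positions, so Lemma 15 applies with $\varepsilon=1$. A trial is correct and finishes within $250\,t_{k,i}$ steps with probability at least $0.85$. With high probability, for every $(k,i)$, at least three quarters of the copies do both. In that case every majority is correct, and the trials take $O(mt\log n)$ steps in total.

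Running the copies on $\sigma$ takes $O(mt\log n)$ expected steps. If $t=O(m^{1/2-c})$, the total is $O(n^{3-2c}\log n)$, contradicting the conjecture. ∎

## Appendix A: Union-Find on Short Streams

*Proof of Lemma 13.* Each structure below numbers a name when it first occurs in a union, using a directly addressed table and its inverse. A name without a number is its own representative.

If $\log N\ge(\log m)^{1/4}$, use Blum's structure on $2N$ elements. In this case $\log\log N=\Omega(\log\log m)$, so each operation takes $O(\tau)$ steps.

Otherwise let $B=\lceil\sqrt{\log m}\rceil$ and $D=\lceil\log_BN\rceil=O(\tau)$. For $d\le D$ we define a structure $U_d$ that supports $B^d$ unions, and we use $U_D$.

The structure $U_0$ stores its single union $(x,y)$ and thereafter represents $x$ by $y$.

For $d\ge1$, the structure $U_d$ divides its unions into batches of size $B^{d-1}$. It keeps an array $P$ with $2B^d$ entries, where $P[x]$ is the number of the representative of $x$ at the start of the current batch. Each entry has $b=O(d\log B)=O((\log m)^{1/4})$ bits, and the entries are packed into words. Each batch uses a fresh copy of $U_{d-1}$. A union of $x$ and $y$ is passed down as a union of $P[x]$ and $P[y]$, and a find of $x$ as a find of $P[x]$. Apart from the work at batch boundaries, an operation takes $O(d+1)$ steps.

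When a batch ends, $U_{d-1}$ has finished its own last batch or, if $d=1$, its single union. It can therefore list the final representatives of its at most $2B^{d-1}$ names in $O(B^{d-1})$ steps. We substitute these into $P$ as follows.

- If $d=1$, the array and the substitution together occupy $o(\log m)$ bits, so one table lookup suffices.
- If $d\ge2$, sort the pairs $(P[x],x)$ by their first entry, merge them with the sorted substitution list, and sort back by $x$. Mergesort does this in $O(b)$ passes over $O(B^d)$ records of $O(b)$ bits. With lookup tables of size $\sqrt m$, each pass handles $\Theta((\log m)/b)$ records per step, as is standard for packed sorting (compare [AH97]). Since $b^2=O(B)$ and $B^2=\Theta(\log m)$, the time is
$$O\Big(b+\frac{B^db^2}{\log m}\Big)=O(B^{d-1}).$$

The substitution leaves every current representative unchanged. Initializing $P$ from a precomputed identity array also takes $O(B^{d-1})$ steps, and $B^{d-1}\le N$. Each of the $D$ levels thus costs $O(N)$ steps over all $N$ unions.

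Batch boundaries depend only on the index of the union, so the bounds $g_i$ are independent of the data. All tables can be built once in $O(m)$ steps. ∎
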